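# On the Joint Space of Deep Domain Adaptation: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation sends source and target data to a joint space $\mathbb R^m$ and matches them there. For unrestricted networks, Le et al. showed that this is equivalent to transporting one domain directly onto the other. We ask what the joint space gains when the networks must be Lipschitz, and how large $m$ must be for the gain to appear. Suppose that two distributions on $\mathbb R^d$ are related by an $L$-bi-Lipschitz transport map. If $m\ge2d$, generators and decoders with Lipschitz constant $\sqrt L$ give exact alignment and reconstruction, and this constant is optimal. With one dimension fewer, almost all of the gain can disappear: for some domains, networks with Lipschitz constant $L/5$ do no better than a model that makes no attempt at alignment. For $d\ge5$, a lower bound of order $L$ also holds for homeomorphisms of a cube. On finite data with a fixed fraction of outliers allowed, the threshold is replaced by the law $L^{d/m}$, which is tight up to logarithmic factors.

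## 1 Introduction

Domain adaptation uses labeled data from a source distribution to predict on a different target distribution. Deep methods map both domains to a joint space and reduce a divergence between the two images [8]. Le et al. [12] derive this recipe from a bound on the transfer loss in terms of a bijection between the domains. They factor the bijection through the joint space and obtain an objective with two untied generators and two decoders. A CycleGAN-type objective [19] is the special case in which the joint space is the source space itself.

Their equivalence theorem shows that the factored problem and the direct problem agree. It therefore gives no reason to prefer a separate joint space, and no guidance on its dimension. Stability suggests a reason. If the bijection has Lipschitz constant $L$, a generator and a decoder might share the work, each with constant $\sqrt L$. Whether they can do so is a geometric question about the joint space.

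Several lines of work are related. Limits of invariant representations are studied in [9, 18], and limits of bi-Lipschitz flows in [16]. Kvalheim and Sontag [11] use the Borsuk–Ulam theorem to bound the error of an autoencoder whose code dimension is below the data dimension. That obstruction is absent here, because each domain alone fits isometrically into the joint space. Doubling the dimension by passing to the graph of a map is an idea of Klee [10], and it also appears in the theory of neural ODEs [17].

The closest results concern the factorization of bi-Lipschitz maps. Freedman and He [7] showed that the planar logarithmic spiral needs many more factors of small distortion than its Lipschitz constant suggests. David, Romney and Schul [5] factor bi-Lipschitz embeddings of a cube into near-isometries outside a small set. In both works the intermediate spaces have the dimension of the data. For our question, the spiral stops being an obstruction after one dimension is added (Remark 9).

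In this paper, we show that the dimension needed for the square-root gain is exactly $2d$. Sufficiency is a short computation with the graph. Our main result is necessity in a strong form. For $m<2d$, there are domains on which no nontrivial value of the objective can be reached until the Lipschitz constants are within a factor five of those of direct transport. The factor does not depend on $d$, and the model may choose any correspondence between the domains. We then obtain a linear lower bound for homeomorphisms of a cube, so disconnected data are not the cause. Finally, we find the optimal exponent for every $m$ between $d$ and $2d$ when the data are finite and some points may be left unreconstructed.

## 2 Main Results

Let $\mathbb P^s,\mathbb P^t$ be probability measures on $\mathbb R^d$ with supports $\mathcal X^s,\mathcal X^t$. A *transport map* is a bijection $T:\mathcal X^t\to\mathcal X^s$ with $T_\#\mathbb P^t=\mathbb P^s$. A bijection is *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz. Norms are Euclidean. We write $\Delta F=F(x)-F(x')$, and an inequality involving $\Delta$ is meant for all pairs $x,x'$ unless a pair is specified.

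As in [12], a *model* consists of a source generator $G^1:\mathbb R^d\to\mathbb R^m$ with decoder $H^2:\mathbb R^m\to\mathbb R^d$, and a target generator $H^1$ with decoder $G^2$. It has *budget* $\Lambda$ if all four maps are $\Lambda$-Lipschitz. Its *condition number* is
$$\kappa=\max\{\mathrm{Lip}(G^1)\,\mathrm{Lip}(H^2),\ \mathrm{Lip}(H^1)\,\mathrm{Lip}(G^2)\}\le\Lambda^2 .$$
The condition number does not depend on the units used in either domain.

We study the objective in Eq. (5) of [12] with the $0/1$ cost, whose Wasserstein distance is total variation. For $\alpha>0$, it is
$$\mathcal J=\mathbb P^s\big(H^2G^1x\ne x\big)+\mathbb P^t\big(G^2H^1x\ne x\big)+\alpha\,\mathrm{TV}\big(G^1_\#\mathbb P^s,H^1_\#\mathbb P^t\big),\tag{1}$$
where $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

A model *realizes $T$ on* $E\subset\mathcal X^t$ if
$$H^1x=G^1Tx,\qquad G^2H^1x=x,\qquad H^2G^1Tx=Tx\qquad(x\in E).$$
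When $E=\mathcal X^t$, we say that it realizes $T$. In that case $\mathcal J=0$, and if $T$ also matches the two labeling distributions, transfer is lossless by Corollary 5 of [12]. All proofs are in the supplementary material.

### 2.1 Gain from a wide joint space

We first reduce the four networks to a single map.

**Proposition 1.** *A model with budget $\Lambda$ realizing $T$ on $E$ exists if and only if some $F:E\to\mathbb R^m$ satisfies*
$$\Lambda^{-1}\max\{|\Delta x|,|\Delta T|\}\le|\Delta F|\le\Lambda\min\{|\Delta x|,|\Delta T|\}.\tag{2}$$

Direct transport is the choice $F=T$. It has budget $L$ for every $m\ge d$. In dimension $2d$ we can do much better.

**Theorem 2.**

*(i) If a model with budget $\Lambda$ has $\mathcal J=0$, then $H^2\circ H^1$ is a $\Lambda^2$-bi-Lipschitz transport map.*

*(ii) If $m\ge2d$, every $L$-bi-Lipschitz transport map is realized with budget $\sqrt L$.*

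*Remark 3.* For $m\ge2d$, the least budget giving $\mathcal J=0$ is therefore exactly the square root of the least bi-Lipschitz constant of a transport map. This holds for every pair of domains, so dimensions beyond $2d$ never lower this budget.

### 2.2 Failure below dimension $2d$

Our basic example has two attributes $a$ and $b$. In the target, $a$ selects a cluster and $b$ gives the position inside it. In the source, the roles are exchanged.

Let $\ell\ge10$ and $10/\ell\le\gamma\le\ell/10$, and let $B_\gamma\subset\mathbb R^d$ be the closed ball of radius $\gamma$ about the origin. Choose a maximal $(4\gamma/\ell)$-separated set $\mathcal A\subset B_1$ and a maximal $(4/\ell)$-separated set $\mathcal B\subset B_\gamma$. On $\Omega_\gamma=\mathcal A\times\mathcal B$, define
$$\xi(a,b)=a+b/\ell,\qquad\zeta(a,b)=b+a/\ell.\tag{3}$$

**Proposition 4.** *The maps $\xi,\zeta$ are injective, and $\zeta\circ\xi^{-1}$ is $\ell$-bi-Lipschitz. If $m<2d$ and $F:\Omega_\gamma\to\mathbb R^m$ satisfies*
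$$\max\{|\Delta\xi|,|\Delta\zeta|/\gamma\}\le|\Delta F|\le K\min\{|\Delta\xi|,|\Delta\zeta|/\gamma\},$$
*then $K\ge\ell^2/16$. In particular, for $\gamma=1$, realizing $\zeta\circ\xi^{-1}$ requires budget at least $\ell/4$.*

A model could evade this example by discarding some points, by using another correspondence, or by rescaling one domain. Repeating the example at infinitely many scales, with unequal masses and varying $\gamma$, excludes all three.

**Theorem 5.** *For every $d\ge1$ and $L\ge12$, there are compactly supported distributions on $\mathbb R^d$, related by an $L$-bi-Lipschitz transport map, with the following property. Every Lipschitz model with $m<2d$ and $\kappa\le L^2/25$ satisfies*
$$\mathcal J\ge\min\{1,\alpha\}.$$
*In particular, this holds for every model with $m<2d$ and budget $L/5$.*

*Remark 6.* For $m\ge d$, the value $\mathcal J=\alpha$ is attained with budget $1$ by placing isometric copies of the two supports far apart. Hence, for $\alpha\le1$ and every budget in $[\sqrt L,L/5]$, these domains satisfy
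$$\min\mathcal J=\begin{cases}\alpha,&d\le m<2d,\\0,&m\ge2d.\end{cases}$$
Direct transport gives $\mathcal J=0$ with budget $L$, so the budget in Theorem 5 is optimal up to the factor five.

The distributions in Theorem 5 are supported on Cantor sets, but the conclusion survives approximation.

**Corollary 7.** *Let $L\ge12$ and $\varepsilon>0$. There are distributions with smooth, compactly supported densities, related by an $L$-bi-Lipschitz transport map, such that $\mathcal J\ge\min\{1,\alpha\}-\varepsilon$ for every model with $m<2d$ and budget $L/5$. The same holds for some pair of uniform distributions on finite sets.*

### 2.3 Transport maps of a cube

The preceding examples break up clusters and reassemble them. The next result shows that the threshold remains $2d$ when $T$ is a homeomorphism of a solid cube.

**Theorem 8.** *For each $d\ge5$ there is $c_d>0$ with the following property. For every $L\ge1$, there is an $L$-bi-Lipschitz homeomorphism $T$ of $[0,1]^d$, fixing the boundary, such that every model realizing $T$ with $m<2d$ has budget at least $c_dL$.*

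Here $\mathbb P^t$ can be any measure with support $[0,1]^d$, and $\mathbb P^s=T_\#\mathbb P^t$.

*Remark 9.* The spiral $T(z)=ze^{ik\log|z|}$ of [7], with $k\ge1$, has $L\asymp k$ but gives no such bound. We have $|\Delta T|\le|\Delta z|+k\big|\Delta|z|\big|$, and the same inequality with $z$ and $T$ exchanged. Since $|T(z)|=|z|$, the map $F(z)=k^{-1/2}(z,k|z|)\in\mathbb R^3$ satisfies (2) with $\Lambda=O(\sqrt k)$.

### 2.4 Finite data with outliers

On a finite set of moderate size, discarding a small fraction of the points removes the topological obstruction. An obstruction from volume remains.

**Theorem 10.** *Let $d\le m\le2d$, $L\ge10$ and $0<\varepsilon\le1/2$.*

*(i) Suppose that $\mathbb P^t$ is uniform on $N\ge2$ points and $T$ is an $L$-bi-Lipschitz transport map. Then some model with budget*
$$C_d\,\varepsilon^{-1}(\log N)(\log L)^2\,L^{d/m}$$
*realizes $T$ on at least $(1-\varepsilon)N$ points and has $\mathcal J\le2\varepsilon$.*

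*(ii) There is such an instance with $N\le L^{2d}$ for which realizing $T$ on at least $N/2$ points requires budget at least $L^{d/m}/36$.*

*Remark 11.* For $m<2d$ and $\varepsilon<1/2$, Corollary 7 with $\alpha=1$ shows that no bound of order $o(L)$ in (i) can hold uniformly in $N$.

**Further discussion.** The lower bounds apply to every Lipschitz architecture. They are worst-case statements, and particular domains may need fewer dimensions. Theorem 5 and Corollary 7 use only the two marginal distributions, whereas Theorem 8 and Theorem 10(ii) concern a prescribed map, such as the one that matches the labels. We do not know whether Theorem 8 holds for $d=2,3,4$, and we have not optimized the logarithmic factors in Theorem 10.

## 3 Example on Synthetic Data

The gap can be seen in one dimension without training a network. Let $a,b$ range over the multiples of $0.01$ in $[-1,1]$. Pair the target point $a+b/400$ with the source point $b+a/400$. This correspondence has bi-Lipschitz constant $400$.

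With a two-dimensional joint space, Theorem 2 realizes it with budget $20$. The codes form a slightly sheared square grid indexed by $(a,b)$. With a one-dimensional joint space, Proposition 4 requires budget at least $100$. The target generator keeps the codes close along each row, and the source generator keeps them close along each column. Together they force the codes to vary slowly over a square, and a continuous map from a square to a line must identify two distant points.

## 4 Conclusion

A joint space can reduce the Lipschitz constant required of each network from $L$ to $\sqrt L$. Dimension $2d$ always gives the full reduction. In any smaller dimension the reduction can be at most a constant factor, even for partial alignment and reconstruction. Intermediate dimensions help on finite data with outliers, where the optimal exponent is $d/m$ up to logarithmic factors.

---

# Supplementary Material

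## A Background

We use three published results.

- **Kirszbraun's theorem** [6, 2.10.43]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **The Borsuk–Ulam theorem** [4]. Let $m<n$, and let $f$ be a continuous map into $\mathbb R^m$ from the boundary of an origin-symmetric convex body in $\mathbb R^n$. Then $f(z)=f(-z)$ for some $z$.
- **The Mendel–Naor theorem** [14, Theorem 1.1]. For $0<\beta<1$, every $N$-point metric space $(X,\varrho)$ has a subset of size at least $N^{1-\beta}$ carrying an ultrametric $u$ with $\varrho\le u\le(128/\beta)\varrho$.

Extending a map from a net and then applying a topological obstruction is an established method for distortion lower bounds [2, 13].

## B Proofs for Section 2.1

**Proof of Proposition 1.** Given a model, put $F=H^1|_E$. On $E$ we have $F=H^1=G^1\circ T$, $G^2\circ F=\mathrm{id}$ and $H^2\circ F=T$. These identities give (2).

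Conversely, (2) says that $F$ is injective and that
$$H^1=F,\qquad G^1=F\circ T^{-1},\qquad G^2=F^{-1},\qquad H^2=T\circ F^{-1}$$
are $\Lambda$-Lipschitz on their domains. Extend them by Kirszbraun's theorem. ∎

**Proof of Theorem 2.** (i) By continuity, the reconstruction identities hold everywhere on the supports. Both generators are therefore $\Lambda$-bi-Lipschitz there. The images $H^1(\mathcal X^t)$ and $G^1(\mathcal X^s)$ are closed, so each equals the support of the common pushforward measure. Thus $H^2\circ H^1=(G^1|_{\mathcal X^s})^{-1}\circ H^1$ on $\mathcal X^t$, and this is a $\Lambda^2$-bi-Lipschitz transport map.

(ii) Put
$$F(x)=\sqrt{\frac{L}{1+L^2}}\,(x,Tx)\in\mathbb R^{2d}.$$
For a pair of distinct points, let $q=|\Delta T|/|\Delta x|\in[1/L,L]$. Then
$$\frac{|\Delta F|^2}{|\Delta x|^2}=\frac{L(1+q^2)}{1+L^2}\in[1/L,L].$$
Replacing $q$ by $1/q$ gives the same bounds for $|\Delta F|^2/|\Delta T|^2$. Apply Proposition 1. ∎

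## C Proofs for Section 2.2

**Proof of Proposition 4.** If $a=a'$, then $|\Delta\xi|=|\Delta b|/\ell$. If $a\ne a'$, then
$$|\Delta\xi|\ge4\gamma/\ell-2\gamma/\ell\ge|\Delta b|/\ell.$$
So $|\Delta b|\le\ell|\Delta\xi|$ in all cases, and $\xi$ is injective. The identity $\zeta=(1-\ell^{-2})b+\xi/\ell$ now gives $|\Delta\zeta|\le\ell|\Delta\xi|$. In the same way, $|\Delta a|\le\ell|\Delta\zeta|$ and $|\Delta\xi|\le\ell|\Delta\zeta|$.

Let $F$ be as stated. Changing only $b$ changes $F$ by at most $K|\Delta b|/\ell$. Changing only $a$ changes it by at most $K|\Delta a|/(\gamma\ell)$. Hence $F$ is $(\sqrt2K/\ell)$-Lipschitz for the Euclidean norm $(|a|^2/\gamma^2+|b|^2)^{1/2}$. Extend it to $\bar F$ on $\mathbb R^{2d}$ with the same constant.

By Borsuk–Ulam, $\bar F(u,v)=\bar F(-u,-v)$ at some boundary point $(u,v)$ of $B_1\times B_\gamma$. By maximality, choose $a,a'\in\mathcal A$ within $4\gamma/\ell$ of $u,-u$, and $b,b'\in\mathcal B$ within $4/\ell$ of $v,-v$. For the pair $(a,b),(a',b')$,
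$$|\Delta F|\le2\cdot\frac{4\sqrt2}{\ell}\cdot\frac{\sqrt2K}{\ell}=\frac{16K}{\ell^2}.$$
If $|u|=1$, then $|\Delta\xi|\ge2-10\gamma/\ell\ge1$. Otherwise $|v|=\gamma$, and $|\Delta\zeta|\ge2\gamma-10/\ell\ge\gamma$. In either case $|\Delta F|\ge1$, so $K\ge\ell^2/16$.

For the last assertion, multiply the map in (2) by $\Lambda$ and take $K=\Lambda^2$. ∎

**Proof of Theorem 5.**

*Step 1: the distributions.* Put $\ell=5L/6\ge10$. Choose a finite set $\Gamma\subset[10/\ell,\ell/10]$ that meets $[\lambda,1.05\lambda]$ for every $\lambda$ in this interval. Let $\gamma_1,\gamma_2,\dots$ run periodically through $\Gamma$. Give each alphabet $\Omega_\gamma$ a probability distribution $\pi_\gamma$ with positive, pairwise distinct masses. Set
$$\Sigma=\prod_{n\ge1}\Omega_{\gamma_n},\qquad\mu=\bigotimes_{n\ge1}\pi_{\gamma_n}.$$
The measure $\mu$ has full support and no atoms. Write $[\omega]_n$ for the set of sequences sharing the first $n$ letters of $\omega$.

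Choose $\delta>0$ and $D\ge2$ so that $|\Delta\xi|,|\Delta\zeta|\in[\delta,D]$ for any two distinct letters of the same alphabet. Put $r_1=1$ and $r_{n+1}=r_n\delta/(22Dn)$, and define
$$X(\omega)=\sum_nr_n\xi(\omega_n),\qquad Y(\omega)=\sum_nr_n\zeta(\omega_n).$$
If $\omega,\omega'$ first differ at position $n$, summing the tail gives
$$\left|\frac{X(\omega)-X(\omega')}{r_n}-\big(\xi(\omega_n)-\xi(\omega'_n)\big)\right|\le\frac{\delta}{11n}.\tag{4}$$
The same holds for $Y$ and $\zeta$. Thus $X$ and $Y$ are injective, and $Y\circ X^{-1}$ is bi-Lipschitz with constant $\frac{12}{10}\ell=L$. Let $\mathbb P^t=X_\#\mu$ and $\mathbb P^s=Y_\#\mu$.

Suppose that a Lipschitz model with $m<2d$ has $\mathcal J<\min\{1,\alpha\}$. We show that $\kappa>L^2/25$.

*Step 2: a partial correspondence.* Let $e_s,e_t$ be the two reconstruction errors in (1). Our assumption gives $e_s+e_t+\mathrm{TV}<1$.

Put $f=H^1\circ X$ and $g=G^1\circ Y$. Let $E^t,E^s\subset\Sigma$ be the compact sets on which $G^2\circ f=X$ and $H^2\circ g=Y$, respectively. Both have positive measure, so neither decoder is constant. Rescale the joint space so that $\mathrm{Lip}(G^2)=1$, and put $\lambda=\mathrm{Lip}(H^2)$. Then
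$$|\Delta X|\le|\Delta f|\le\kappa|\Delta X|\ \text{ on }E^t,\qquad\frac{|\Delta Y|}{\lambda}\le|\Delta g|\le\frac{\kappa|\Delta Y|}{\lambda}\ \text{ on }E^s.\tag{5}$$

The measures $\nu^t=f_\#(\mu|_{E^t})$ and $\nu^s=g_\#(\mu|_{E^s})$ are not mutually singular. Indeed, a set separating them would give $\mathrm{TV}\ge1-e_t-e_s$. So they are equivalent and nonzero on some Borel set $Z\subset f(E^t)\cap g(E^s)$. Put
$$E=E^t\cap f^{-1}(Z),\qquad E'=E^s\cap g^{-1}(Z),\qquad\theta=(g|_{E^s})^{-1}\circ f:E\to E'.$$
Then $\mu(E)>0$, and $\theta$ is a homeomorphism that preserves null sets in both directions.

*Step 3: the correspondence changes only finitely many letters.* Suppose that $\omega,\omega'\in E$ first differ at $n$, and that their images under $\theta$ first differ at $n'$. By (4) and (5), $r_n/r_{n'}$ lies between two positive constants. Since $r_{k+1}/r_k\to0$, there is $n_0$ such that $n=n'$ whenever $\max\{n,n'\}>n_0$. Therefore
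$$\theta(E\cap[\omega]_n)=E'\cap[\theta\omega]_n\qquad(\omega\in E,\ n\ge n_0).$$

The measure $B\mapsto\mu(\theta(B\cap E))$ is equivalent to $\mu|_E$. By martingale convergence, for almost every $\omega\in E$ the ratio
$$\frac{\mu(E'\cap[\theta\omega]_n)}{\mu([\omega]_n)}$$
has a finite positive limit. By the same theorem, $\mu(E'\cap[\theta\omega]_n)/\mu([\theta\omega]_n)\to1$ for almost every $\omega\in E$. Hence
$$\prod_{i\le n}\frac{\pi_{\gamma_i}((\theta\omega)_i)}{\pi_{\gamma_i}(\omega_i)}$$
has a finite positive limit. Its factors tend to $1$ and take finitely many values, so they eventually equal $1$. The masses are distinct, so $(\theta\omega)_i=\omega_i$ for all large $i$.

Consequently, there are $n_1\ge n_0$ and $E_1\subset E$ of positive measure such that $(\theta\omega)_i=\omega_i$ for all $\omega\in E_1$ and $i>n_1$.

*Step 4: recovering the finite example.* Choose $\omega^*$ with $\mu(E_1\cap[\omega^*]_n)/\mu([\omega^*]_n)\to1$, and fix $\gamma\in\Gamma$. For every large $n$ with $\gamma_n=\gamma$ and every $v\in\Omega_\gamma$, there is a sequence $\omega^{n,v}\in E_1\cap[\omega^*]_{n-1}$ whose $n$th letter is $v$. By Step 3, the sequences $\theta\omega^{n,v}$ share their first $n-1$ letters, and the $n$th letter of $\theta\omega^{n,v}$ is $v$.

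Fix $v_0\in\Omega_\gamma$. The maps $v\mapsto(f(\omega^{n,v})-f(\omega^{n,v_0}))/r_n$ are uniformly bounded, so a subsequence converges to some $F_\gamma:\Omega_\gamma\to\mathbb R^m$. From (4), (5) and $f=g\circ\theta$ on $E$, we obtain
$$|\Delta\xi|\le|\Delta F_\gamma|\le\kappa|\Delta\xi|,\qquad|\Delta\zeta|/\lambda\le|\Delta F_\gamma|\le\kappa|\Delta\zeta|/\lambda.$$

There are three cases.

- If $\lambda>\ell/10$, two letters differing only in $a$ give $\kappa\ge\lambda\ell>\ell^2/10$.
- If $\lambda<10/\ell$, two letters differing only in $b$ give $\kappa\ge\ell/\lambda>\ell^2/10$.
- Otherwise choose $\gamma\in\Gamma\cap[\lambda,1.05\lambda]$. Proposition 4 applies with $K=1.05\kappa$ and gives $\kappa\ge\ell^2/16.8$.

In all cases $\kappa\ge\ell^2/16.8>L^2/25$. ∎

**Proof of Corollary 7.** Let $\omega\sim\mu$, and let $V$ be an independent vector with a smooth density supported in $B_1$. Let $\mathbb P^t_k$ and $\mathbb P^s_k$ be the laws of
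$$\sum_{n\le k}r_n\xi(\omega_n)+r_{k+1}V\qquad\text{and}\qquad\sum_{n\le k}r_n\zeta(\omega_n)+r_{k+1}V.$$
They have smooth densities. For fixed $\omega_1,\dots,\omega_k$, the natural correspondence between them is a translation. For different initial words, (4) still holds. The correspondence is therefore $L$-bi-Lipschitz.

For the finite version, use empirical measures of $\mathbb P^t$ and their images under $Y\circ X^{-1}$. The sample points are almost surely distinct. In both versions, the measures lie in a common compact set and converge weakly to $\mathbb P^t,\mathbb P^s$.

Suppose that for every $k$, some model with $m<2d$ and budget $L/5$ has objective at most $\min\{1,\alpha\}-\varepsilon$. Passing to a subsequence, we may fix $m$. Translate the joint space so that $H^1(0)=0$. The encoded supports intersect, since $\mathrm{TV}<1$, and each decoder reconstructs at least one point of its support. All four maps are thus bounded at the origin uniformly in $k$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a model with budget $L/5$.

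The objective is the supremum, over $q>0$ and Lipschitz $\phi:\mathbb R^m\to[0,1]$, of
$$\mathbb E_s\min\{1,q|x-H^2G^1x|\}+\mathbb E_t\min\{1,q|x-G^2H^1x|\}+\alpha\big(\mathbb E_s\phi(G^1x)-\mathbb E_t\phi(H^1x)\big).$$
Each such expression passes to the limit. The limit model therefore has $\mathcal J\le\min\{1,\alpha\}-\varepsilon$, contradicting Theorem 5. ∎

## D Proof of Theorem 8

From now on, $c$ and $C$ denote positive constants depending only on $d$. For $\sigma\in\{0,1\}^d$, let $\sigma x$ be the coordinatewise product, and put
$$\mathcal K=\{(x,x+\sigma x):x\in[-1,1]^d,\ \sigma\in\{0,1\}^d\}\subset\mathbb R^{2d}.$$
We construct a homeomorphism whose graph passes close to every point of a translate of $\mathcal K$. We then modify it so that any code satisfying (2) varies slowly along $\mathcal K$.

The first lemma is the known obstruction for products of tripods (see [15]). We include a proof.

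**Lemma 12.** *If $m<2d$, every continuous map $\mathcal K\to\mathbb R^m$ identifies two points at distance at least $c$.*

*Proof.* After reordering coordinates, $\mathcal K=\mathsf X^d$, where $\mathsf X=\{(t,t),(t,2t):|t|\le1\}$ is a cross. Let $p_1,p_2,p_3$ be three of its tips. Two points can exchange places without meeting by moving through the positions
$$(p_1,p_2),\quad(p_3,p_2),\quad(p_3,p_1),\quad(p_2,p_1).$$
Concatenating their trajectories gives a continuous map $\phi$ from the unit circle to $\mathsf X$ with $\phi(z)\ne\phi(-z)$. Extend it to the disc by $\phi(tz)=t\phi(z)$. By compactness, $|\phi(z)-\phi(-z)|\ge c|z|$.

The map $(z_1,\dots,z_d)\mapsto(\phi(z_1),\dots,\phi(z_d))$ from $S^{2d-1}$ to $\mathcal K$ therefore separates antipodal points by at least $c$. Compose it with the given map and apply Borsuk–Ulam. ∎

Let $1/h\ge2$ be an integer. Let $\varphi:\mathbb R\to\mathbb R$ be the continuous function that equals $kh$ on $[kh-h/4,kh+h/4]$ for each $k\in\mathbb Z$ and is affine between these intervals. It is nondecreasing and $2$-Lipschitz, and $|\varphi(t)-t|\le h/4$. The maps
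$$R_\sigma(x)=(d+5)e_1+\big(x_i+\sigma_i\varphi(x_i)\big)_{i=1}^d$$
are $3$-bi-Lipschitz.

Given offsets $o_\sigma\in(-1/8,1/8)^{d-1}$, define a graph with nodes
$$p(\sigma,u)=u+(0,ho_\sigma),\qquad u\in Q:=h\mathbb Z^d\cap[-1,1]^d.$$
Its edges are segments of two kinds.

- A *wire* joins $p(\sigma,u)$ to $p(\sigma,u')$ when $|u-u'|=h$. Its label is $\{\sigma\}$.
- A *bridge* joins $p(\sigma,u)$ to $p(\sigma',u)$ when $\sigma\ne\sigma'$ and $\sigma u=\sigma'u$. Its label is $\{\sigma,\sigma'\}$.

**Lemma 13.** *For $d\ge5$, there are offsets and a constant $c\le1/24$, independent of $h$, such that the following holds with $r=ch$. Some $(C/h)$-bi-Lipschitz homeomorphism $R$ of $\mathbb R^d$ is the identity outside $[-d-10,d+10]^d$ and equals $R_\sigma$ within distance $r$ of every edge whose label contains $\sigma$.*

*Proof.* Write $x=(t,w)$ with $w=(x_2,\dots,x_d)$. The *shadow* of an edge is its projection to the $w$ coordinates.

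*Choice of offsets.* In $\mathbb R^{d-1}$, define
$$P_{\{\sigma\}}=o_\sigma+\mathbb Z^{d-1}+\bigcup_{j=2}^d\mathbb Re_j,\qquad P_{\{\sigma,\sigma'\}}=[o_\sigma,o_{\sigma'}]+\mathbb Z^{d-1}.$$
Let $I,J$ be disjoint labels and $2\le i\le d$. The set $P_I-P_J+\mathbb Re_i$ lies in countably many affine subspaces of dimension at most $3<d-1$, so it is null. Translating the offsets indexed by $I$ by a common vector translates this set by that vector. By Fubini's theorem, for almost every choice of offsets it does not contain $0$.

Fix offsets that work for all $I,J,i$. The sets $P_I+\mathbb Re_i$ and $P_J+\mathbb Re_i$ are then disjoint, closed and periodic. Their distance is therefore at least some $\eta\in(0,1]$. Put $r=\eta h/24$.

*Moving the shadows.* Let $\tau_i(t)=\min\{1,\max\{0,t-i\}\}$, and set
$$\psi_t^\sigma(w)=\big(w_i+\tau_i(t)\sigma_i\varphi(w_i)\big)_{i=2}^d.$$
This is a $3$-bi-Lipschitz homeomorphism of $\mathbb R^{d-1}$, equal to the identity for $t\le2$.

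For an edge $e$, let $W_e$ be the open $3r$-neighborhood of its shadow. If $e$ is a bridge at $u$, then $\varphi(w_i)=u_i$ on $W_e$, because $3r\le h/8$. So the two members of its label give the same map on $W_e$.

For each $t$, there is an index $i(t)$ such that $\tau_i(t)\in\{0,1\}$ for all $i\ne i(t)$. Hence, if $e$ has label $I\ni\sigma$, then $\psi^\sigma_t$ sends its shadow into $hP_I+\mathbb Re_{i(t)}$. It sends $W_e$ into the $9r$-neighborhood of that set. Since $18r<\eta h$, the neighborhoods of edges with disjoint labels have disjoint images for every $t$. Taking $t=0$ shows that these neighborhoods are themselves disjoint. Edges whose labels share an element $\sigma$ are moved by the same injective map $\psi_t^\sigma$.

The maps therefore combine to a well-defined injection $\psi_t$ on $W=\bigcup_eW_e$. The map $\Psi(t,w)=(t,\psi_t(w))$ is a homeomorphism from $\mathbb R\times W$ onto an open set. It and its inverse are locally $C$-Lipschitz.

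*Sliding in the first coordinate.* Choose two $(1/r)$-Lipschitz functions $\chi,\chi_1:\mathbb R^{d-1}\to[0,1]$ as follows. The function $\chi$ is $1$ within distance $r$ of the union of the shadows, and $0$ at distance at least $2r$ from it. For $k=0,1$, the function $\chi_1$ equals $k$ within distance $r$ of the shadow of each edge whose label contains only vectors with $\sigma_1=k$. This is possible because the shadows for $k=0$ and $k=1$ are at least $\eta h=24r$ apart.

For $k=0,1$, let $\beta_k(t)=t+d+5+k\varphi(t)$ on $[-2,2]$ and $\beta_k(t)=t$ for $|t|\ge d+10$. Interpolate affinely on the two remaining intervals. All slopes lie in $[c,C]$, and $\beta_k\ge d+1$ on $[-2,2]$. Define
$$S(t,w)=\Big((1-\chi)t+\chi\big[(1-\chi_1)\beta_0(t)+\chi_1\beta_1(t)\big],\ w\Big),$$
with the cutoffs evaluated at $w$. The first component has slopes in $[c,C]$ as a function of $t$, and it is $(C/h)$-Lipschitz in $w$. So $S$ is a $(C/h)$-bi-Lipschitz homeomorphism. It preserves $\mathbb R\times W$ and is the identity outside a compact subset of that set.

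Let $R=\Psi\circ S\circ\Psi^{-1}$ on $\Psi(\mathbb R\times W)$, and let $R$ be the identity elsewhere. This is a homeomorphism supported in the stated cube. Both $R$ and $R^{-1}$ are locally $(C/h)$-Lipschitz on $\mathbb R^d$, hence globally so.

Finally, let $(t,w)$ be within $r$ of an edge whose label contains $\sigma$. Then $|t|\le2$, so $\Psi$ fixes this point, and $\chi(w)=1$. Either $\chi_1(w)=\sigma_1$, or the edge is a bridge with $\sigma_1\ne\sigma_1'$. In the second case $u_1=0$, so $|t|\le r$ and $\beta_0(t)=\beta_1(t)$. In both cases $S(t,w)=(\beta_{\sigma_1}(t),w)$. Every $\tau_i$ equals $1$ at $\beta_{\sigma_1}(t)\ge d+1$, and thus $R(t,w)=R_\sigma(t,w)$. ∎

**Proof of Theorem 8.** By scaling, we may work on $[-d-10,d+10]^d$.

*The map.* Tile $\mathbb R^d$ by a grid of closed cubes of diameter $r$, and select the cubes that meet an edge. Let $\rho=r/(2\sqrt d)$ be the radius of their inscribed balls. On each selected ball, let $U$ be the radial map whose piecewise affine profile sends
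$$0\mapsto0,\qquad h\rho\mapsto(1-h)\rho,\qquad\rho\mapsto\rho.$$
Let $U$ be the identity elsewhere. Its radial and tangential stretching factors lie in $[h,1/h]$.

Put $T=R\circ U$. On each selected ball, $T=R_\sigma\circ U$ for some $\sigma$, and elsewhere $T=R$. Both $T$ and $T^{-1}$ are Lipschitz, and this description bounds their derivatives by $C/h$ almost everywhere. So $T$ is $(C/h)$-bi-Lipschitz.

*The code varies slowly along edges.* Suppose that $F$ satisfies (2) on the cube, with $m<2d$. Let $z$ be the center of a selected ball, $y$ a point of its boundary, and $y'=z+h(y-z)$. Then $|z-y'|=h\rho$ and $|Ty'-Ty|\le3h\rho$. Therefore
$$|F(z)-F(y)|\le4\Lambda h\rho\le C\Lambda h^2.$$

At most $C$ cubes meet a given edge, and they form a family connected through common facets. The inscribed balls of two cubes sharing a facet touch. For each node $p(\sigma,u)$, let $z(\sigma,u)$ be the center of a cube containing it. It follows that the values $F(z(\sigma,u))$ at the two ends of any edge differ by at most $C\Lambda h^2$.

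*Passing to $\mathcal K$.* Let $\mathcal K_h=\{(u,u+\sigma u):u\in Q,\ \sigma\in\{0,1\}^d\}$. For each $k\in\mathcal K_h$, choose a representation $(\sigma,u)$, and put $z_k=z(\sigma,u)$ and $f(k)=F(z_k)$. Since $Tz_k=R_\sigma z_k$,
$$\big|(z_k,\,Tz_k-(d+5)e_1)-k\big|\le Ch.\tag{6}$$

Let distinct $k,k'$ have representations $(\sigma,u)$ and $(\sigma',u')$. Then
$$|k-k'|\ge h,\qquad|u-u'|\le|k-k'|,\qquad|\sigma u-\sigma'u'|\le2|k-k'|.$$
Hence $|u_i|\le3|k-k'|$ whenever $\sigma_i\ne\sigma_i'$. Obtain $u''$ from $u$ by setting these coordinates to zero. Follow wires from $p(\sigma,u)$ to $p(\sigma,u'')$, cross a bridge if $\sigma\ne\sigma'$, and follow wires to $p(\sigma',u')$. This path uses at most $C|k-k'|/h$ edges. So $f$ is $C\Lambda h$-Lipschitz.

Extend $f$ to $\mathcal K$ and apply Lemma 12. Every point of $\mathcal K$ is within $Ch$ of $\mathcal K_h$, so there are $k,k'\in\mathcal K_h$ with
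$$|k-k'|\ge c-Ch,\qquad|f(k)-f(k')|\le C\Lambda h^2.$$
For small $h$, (6) and the lower bound in (2) give $|f(k)-f(k')|\ge c/\Lambda$. Therefore $\Lambda\ge c/h$.

For large $L$, take $1/h=\lfloor L/C\rfloor$. For the remaining bounded range of $L$, take the identity map, use $\Lambda\ge1$, and decrease $c_d$. ∎

## E Proof of Theorem 10

We embed an ultrametric by assigning volumes to its clusters and packing nested boxes, following [1, 3]. The next lemma is a version of the partition with slack in [3]. The additional ingredient here is the two-regime count (7) for the graph of a bi-Lipschitz map.

Call a box *$\eta$-fat* if its shortest side is at least $\eta$ times its longest. An $\eta$-fat box of volume $v$ in $\mathbb R^m$ has all sides between $\eta v^{1/m}$ and $\eta^{-1}v^{1/m}$.

**Lemma 14.** *Let $0<\eta\le1/3$. If finitely many positive numbers $v_i$ sum to at most the volume of an $\eta$-fat box, then the box contains $\eta$-fat boxes with disjoint interiors and volumes $(1-\eta)v_i$.*

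*Proof.* Shrink the box so that its volume is $v=\sum_iv_i$, and induct on the number of terms. One term is immediate. A cut perpendicular to the longest side preserves fatness if both pieces have volume at least $\eta v$.

If some $v_i>(1-\eta)v$, cut in the proportions $1-\eta$ and $\eta$. Shrink the larger piece to volume $(1-\eta)v_i$, and apply induction to the other terms in the smaller piece.

Otherwise, split the terms into two groups, each with sum at least $\eta v$. For the first group, take a single term of size at least $\eta v$ if one exists. If none exists, add terms until their sum first reaches $\eta v$. Cut in proportion to the two sums and apply induction to both pieces. ∎

**Proof of (i).** For $m=d$, use direct transport. Assume $m>d$. Let $\varrho(x,x')=|(x,Tx)-(x',Tx')|$, so that
$$\max\{|\Delta x|,|\Delta T|\}\le\varrho\le2L\min\{|\Delta x|,|\Delta T|\}.$$
Apply the Mendel–Naor theorem with $\beta=\varepsilon/\ln N$. We obtain a set $E$ with $|E|\ge e^{-\varepsilon}N\ge(1-\varepsilon)N$ and an ultrametric $u$ on $E$ with $\varrho\le u\le A\varrho$, where $A=128\varepsilon^{-1}\ln N$.

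The *clusters of level $k$* are the classes of the relation $u\le2^{-k}$. Use a finite range of integer levels, starting with one cluster and ending with singletons.

*Counting clusters.* Let $n_j$ be the number of clusters of level $k+j$ inside a given cluster of level $k$, and put $t=A2^j$. Representatives of these clusters have $\varrho$-diameter at most $2^{-k}$ and $\varrho$-separation at least $2^{-k}/t$. Their $x$-coordinates are separated by at least $2^{-k}/(2Lt)$. Comparing volumes in $\mathbb R^{2d}$ and in $\mathbb R^d$ gives
$$n_j\le C\min\{t^{2d},(Lt)^d\}.\tag{7}$$
Put $J=\lceil\log_2L\rceil$. Use the first bound when $t\le L$ and the second when $t>L$. Since $d+1\le m\le2d$, we get
$$2^{-jm}n_j\le CA^mL^{2d-m}\min\{1,2^{J-j}\}.$$

*Assigning volumes.* Let $\eta=1/(3(m+1)J)$ and $q=(1-\eta)^{-(m+1)}$. Bernoulli's inequality gives $q\le q^J\le3/2$. For a cluster $V$ of level $k$, define recursively
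$$w(V)=2^{-km}+q\sum_{V'\text{ a child of }V}w(V').$$
Then
$$2^{-km}\le w(V)=2^{-km}\sum_{j\ge0}q^j2^{-jm}n_j\le CJA^mL^{2d-m}2^{-km}.\tag{8}$$

Give the root a cube whose volume is its weight. Suppose that $V$ has an $\eta$-fat box of volume $w(V)$. Apply Lemma 14 to the numbers $qw(V')$ of its children, and shrink each resulting box about its center by the factor $1-\eta$. Each child $V'$ now has an $\eta$-fat box of volume $w(V')$. If $V$ has level $k$, the boxes of distinct children are at distance at least $\eta^22^{-k-2}$. Let $F(x)$ be the center of the last box assigned to $x$.

*Distortion.* If $x,x'$ last share a cluster at level $k$, then $\varrho\le2^{-k}\le2A\varrho$. The separation of the boxes and (8) give
$$\frac{\eta^2}{4}\,\varrho\le|\Delta F|\le C\eta^{-1}JA^2L^{2d/m-1}\varrho.$$
After rescaling, $\varrho\le|\Delta F|\le D\varrho$ on $E$, with $D\le CA^2J^4L^{2d/m-1}$. By Kirszbraun's theorem on the graph of $T$, extend $F$ to $\mathcal X^t$ while keeping the upper bound.

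Put $\Lambda=\sqrt{2LD}\le CAJ^2L^{d/m}$. Then $F/\Lambda$ satisfies (2) on $E$, and it satisfies the upper bound in (2) on all of $\mathcal X^t$. As in Proposition 1, define the generators using all of $\mathcal X^t$ and the decoders using $E$. The two pushforward measures coincide, and each reconstruction error is at most $\varepsilon$. ∎

**Proof of (ii).** Use (3) with $\ell=L$, $\gamma=1$ and $\mathcal B=\mathcal A$. Volume comparison gives $(L/4)^d\le n:=|\mathcal A|\le L^d$, so $N=n^2\le L^{2d}$. Identify the data with the $n\times n$ array $\Omega_1$. Suppose that $F$ satisfies (2) on a set $E$ with $|E|\ge n^2/2$. In particular, $\Lambda\ge1$.

Call a column *heavy* if it contains at least $n/4$ points of $E$. The heavy columns contain at least $n^2/4$ points of $E$. Some row therefore has at least $n/4$ points of $E$ in heavy columns. The columns through these points contain at least $n^2/16$ points of $E$.

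Two points of $E$ in a common row or column have codes within $2\Lambda/L$ of each other. So at least $n^2/16$ codes lie in one ball of radius $4\Lambda/L$. Distinct points satisfy $\max\{|\Delta\xi|,|\Delta\zeta|\}\ge2/L$, so their codes are at least $2/(L\Lambda)$ apart. Comparing volumes in $\mathbb R^m$ gives
$$\frac1{16}\left(\frac L4\right)^{2d}\le(1+4\Lambda^2)^m\le(5\Lambda^2)^m.$$
Hence $\Lambda\ge5^{-1/2}\,4^{-(d+1)/m}L^{d/m}\ge L^{d/m}/36$. ∎
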